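\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vl}{V_{\mathrm{lin}}}
\newcommand{\Vq}{V_{\mathrm{quad}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}

\title{Solvability by radicals of optimal control problems with quadratic control costs and polyhedral gauge state costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Darbon, and Meng found closed formulas for optimal control problems whose running cost is a quadratic form in the velocity plus the support function of a box, provided that the edges of the box are orthogonal in the kinetic metric. We determine exactly how far such formulas extend when the box is replaced by any polytope $K$ with the origin in its interior. For linear initial costs, the value function is piecewise expressible by square roots if and only if $K$ is such a box. It is piecewise expressible by arbitrary radicals if and only if $K$ is an orthogonal product of segments, triangles, and parallelograms and every vertex of $K$ lies in its own normal cone. For quadratic initial costs that are isotropic in the kinetic metric, radicals suffice if and only if $K$ is such a box. In each case the slope or the center of the initial cost is a variable of the formula, and no genericity is assumed on $K$. Finally, if $K$ is a coordinate box and the kinetic matrix links $m\ge2$ coordinates, however weakly, then the value function for these quadratic costs has Galois group $S_{3^m}$ on an open set.
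\end{abstract}

\section{Introduction}

Optimal control problems with closed-form solutions provide benchmarks, and they are the elementary steps of many grid-free methods in high dimensions. We study the problem
\begin{equation}\label{eq:oc}
V(x,t)=\inf\Big\{\int_0^t\Big(\tfrac12\|\dot x(s)\|_{M^{-1}}^2+h(x(s))\Big)ds+\Phi(x(0)) : x(t)=x\Big\},
\qquad h(x)=\max_{v\in K}\ip vx .
\end{equation}
Here $M$ is symmetric positive definite, $\|v\|_M^2=\ip v{Mv}$, and $K\subset\R^n$ is a polytope with $0$ in its interior. Thus $h$ is an arbitrary polyhedral gauge. The associated Hamilton-Jacobi equation is
\[
\partial_tV+\tfrac12\|\nabla_xV\|_M^2-h(x)=0,\qquad V(\cdot,0)=\Phi .
\]
We write $\Vl(x,t,p)$ for the value function when $\Phi=\ip p\cdot$. We write $\Vq(x,t,z)$ for it when $\Phi=\frac1{2\nu}\|\cdot-z\|_{M^{-1}}^2$, where $\nu>0$ is fixed.

Representation formulas underlie fast algorithms for state-independent Hamiltonians \cite{DO} and for some state-dependent ones \cite{CDOY,CDM2,CDM}. For convex $\Phi$ and every $K$, duality gives the Hopf-type formula
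\begin{equation}\label{eq:hopf}
V(x,t)=\sup_p\{\Vl(x,t,p)-\Phi^*(p)\};
\end{equation}
see \cite{RW}. The issue is whether the kernel $\Vl$ is explicit. Chen, Darbon, and Meng \cite{CDM} expressed it by square roots when
\begin{equation}\label{eq:cdm}
K=P^{-T}\prod_{i=1}^n[-b_i,a_i]\qquad\text{and}\qquad M=PP^T
\end{equation}
for an invertible matrix $P$ and $a_i,b_i>0$. They also allow a translation of the state, which plays no role here. Their algorithms use $\Vq$ as a building block. Condition \eqref{eq:cdm} ties the potential to the kinetic energy. To our knowledge, it has not been determined whether closed formulas require this condition.

Galois theory has been used to exclude closed formulas for the Weber problem \cite{Baj}, for shortest paths through weighted regions \cite{DGMOS}, and in graph drawing \cite{BDEG}. These works exhibit unsolvable instances. The closest in subject is \cite{DGMOS}, where an optimal path also crosses several interfaces. The closest in method is Esterov's classification of solvable polynomial systems with prescribed monomials and generic coefficients \cite{Est}. Like that work, we use the monodromy technique of Harris \cite{Har}. Esterov's theorem does not apply here, because $K$ and $M$ fix the nonlinear coefficients of our systems at arbitrary, possibly special, values.

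In this paper, we classify all pairs $(K,M)$ as above for which $\Vl$ or $\Vq$ has a piecewise formula in radicals. Condition \eqref{eq:cdm} turns out to be necessary and sufficient both for a formula for $\Vl$ in square roots and for a formula for $\Vq$ in arbitrary radicals. Allowing arbitrary radicals in $\Vl$ adds only certain triangles and parallelograms as orthogonal factors, and quartic equations suffice for those. These results concern exact formulas and place no restriction on numerical approximation.

The paper is organized as follows. Section~\ref{sec:lin} derives the equations for the switching times, solves the new two-dimensional cases, and classifies the solvable kernels. Section~\ref{sec:quad} treats quadratic initial costs and the growth of the algebraic degree. Section~\ref{sec:sum} is a summary. The technical lemmas on polytopes and on Galois groups are proved in the appendices.

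\section{Analytical solutions}\label{sec:lin}

We call a function $\phi(\xi)$ of several real variables \emph{solvable by radicals} if $\mathcal P(\xi,\phi(\xi))=0$ on its domain for some nonzero $\mathcal P\in\C[\xi][Y]$ whose Galois group over $\C(\xi)$ is solvable. We call it \emph{solvable by square roots} if the group can be taken to be a $2$-group. The polynomial may be reducible, so this covers formulas with finitely many cases and arbitrary constants. Both properties are preserved by sums. If $\phi$ is analytic on a connected open set, its minimal polynomial there divides $\mathcal P$. Hence a single open set suffices to disprove solvability.

Metric notions for $K$ refer to the inner product $\ip v{Mw}$. We say that $K$ is an \emph{orthogonal product} of polytopes if it is their sum and they lie in pairwise orthogonal linear subspaces. A \emph{box} is an orthogonal product of segments, so \eqref{eq:cdm} says that $K$ is a box. We call $K$ \emph{centered} if
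\[
\ip v{Mw}\le\ip v{Mv}\qquad\text{for every vertex $v$ of $K$ and every $w\in K$.}
\]
This is a weak, vertex-only form of the perfectly centered property studied in \cite{FW}. An orthogonal product is centered if and only if its factors are. Boxes containing $0$ are centered.

The substitution $x\mapsto M^{-1/2}x$ replaces $(K,M)$ by $(M^{1/2}K,I)$, so we take $M=I$ in the proofs. We also reverse time and put $y(s)=x(t-s)$. For our two initial costs the problem is strictly convex and coercive. Its minimizer is the unique $C^{1,1}$ curve with
\begin{equation}\label{eq:EL}
\ddot y\in\partial h(y)\ \text{ a.e.},\qquad y(0)=x,\qquad \dot y(t)=-\nabla\Phi(y(t)).
\end{equation}
Here $\partial h(y)$ is the face of $K$ on which $\ip\cdot y$ is maximal. We write $\circ$ for the componentwise product, $\one=(1,\dots,1)$, and $\be_j$ for the standard basis vectors. Inner products are extended bilinearly to complex vectors.

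\subsection{Switching times}\label{sec:switch}

Let $v_0,\dots,v_k\in\R^n$ with $d_j:=v_j-v_{j-1}\neq0$. Let $D$ be the matrix with columns $d_j$, and set
\[
G=(g_{jl})=D^TD,\qquad c_j=\ip{d_j}{v_j+d_j}.
\]
Consider a $C^1$ curve from $x$ whose acceleration takes the values $v_0,\dots,v_k$ in turn, switching at times $0<u_1<\dots<u_k<t$. For some $w\in\R^n$ it has the form
\begin{equation}\label{eq:curve}
y(s)=x+s(w+Du)+\tfrac12s^2v_0+\tfrac12\sum_j(s-u_j)_+^2d_j .
\end{equation}
Its last piece is $x+\frac12D(u\circ u)+sw+\frac12s^2v_k$. Hence the condition at $s=t$ in \eqref{eq:EL} reads $w=q-\frac\varepsilon2D(u\circ u)$, where
\[
\varepsilon=0,\quad q=-p-tv_k\quad\text{for }\Vl,
\qquad
\varepsilon=\tfrac1{t+\nu},\quad q=\varepsilon\big(z-x-(\nu t+\tfrac12t^2)v_k\big)\quad\text{for }\Vq .
\]
With $X=D^Tx$ and $Q=D^Tq$, the switching conditions $\ip{d_j}{y(u_j)}=0$ become
\begin{equation}\label{eq:sys}
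X+Q\circ u+N(u)-\tfrac\varepsilon2\,u\circ G(u\circ u)=0,
\end{equation}
where
\begin{equation}\label{eq:N}
N_j(u)=\tfrac12c_ju_j^2+\tfrac12\sum_{l<j}g_{jl}u_l^2+u_j\sum_{l>j}g_{jl}u_l .
\end{equation}
Note that $N=\nabla f$ for the cubic form $f(u)=\frac16\sum_jc_ju_j^3+\frac12\sum_{j<l}g_{jl}u_j^2u_l$. For $n=k=1$ and $\varepsilon=0$, \eqref{eq:sys} is the quadratic equation for the crossing time in \cite[Section 2.1]{CDM}.

By \eqref{eq:curve}, the Jacobian of \eqref{eq:sys} with respect to $u$ is
\begin{equation}\label{eq:jac}
\operatorname{diag}(\omega_j)+\Big(g_{jl}\big(\min(u_j,u_l)-\varepsilon u_ju_l\big)\Big)_{j,l},
\qquad \omega_j:=\ip{d_j}{\dot y(u_j)} .
\end{equation}
The matrix $(\min(u_j,u_l)-\varepsilon u_ju_l)$ samples the Green function of $(0,1/\varepsilon)$ at distinct points, so it is positive definite. Since $G$ is positive semidefinite with positive diagonal, the Schur product theorem shows that \eqref{eq:jac} is positive definite whenever all $\omega_j\ge0$.

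A \emph{path} is a sequence $v_0,\dots,v_k$ of vertices of $K$ in which consecutive vertices span an edge. We use four properties of paths.
\begin{itemize}
\item A path is \emph{realizable} if some curve \eqref{eq:curve} satisfies $\partial h(y(u_j))=[v_{j-1},v_j]$ and $\omega_j>0$ for all $j$, and $\partial h(y)=\{\ddot y\}$ at all other times in $[0,t]$.
\item It is \emph{connected} if the graph on $\{1,\dots,k\}$ joining $j$ and $l$ when $g_{jl}\ne0$ is connected.
\item It is \emph{independent} if $d_1,\dots,d_k$ are linearly independent.
\item It is \emph{planar} if $k=3$, the kernel of $D$ is spanned by a vector $\lambda$ with $\lambda_1,\lambda_3>0$, and $D^Tv_3\neq0$ in case $v_3=v_0$.
\end{itemize}
All four properties are preserved when the path is reversed. The next proposition is the source of all our negative results.

\begin{prop}\label{prop:obs}
Let $v_0,\dots,v_k$ be a realizable connected path with $k\ge2$.
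\begin{itemize}
\item[(a)] Suppose the path is independent. Then, on some nonempty open set, $\Vq$ is algebraic of degree $3^k$ with Galois group $S_{3^k}$. On some nonempty open set, $\Vl$ is algebraic of some degree $r$ with Galois group $S_r$. We have $r\in\{3,4\}$ if $k=2$, and $r=2^k$ if $N$ has no zero in $\C^k\setminus\{0\}$.
\item[(b)] If $k=3$ and the path is independent or planar, then $\Vl$ is not solvable by radicals.
\end{itemize}
\end{prop}

\begin{proof}
Take a realizing curve, and choose $p$ or $z$ so that it satisfies \eqref{eq:EL}. By \eqref{eq:jac} and the implicit function theorem, $u$ extends to an analytic solution of \eqref{eq:sys} for nearby values of $\xi=(x,t,p)$ or $\xi=(x,t,z)$. The corresponding curves still realize the path, so they are optimal. Thus, on a ball, $V$ is a rational function of $\xi$ and $u$, and it is algebraic over $L=\C(\xi)$.

The field $L(V)$ is closed under differentiation. The envelope theorem gives
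\[
\nabla_xV=-\dot y(0),\qquad \nabla_p\Vl=y(t),\qquad \nabla_z\Vq=(z-y(t))/\nu .
\]
Hence $L(V)$ contains the entries of $y(t)$ and $\dot y(t)$, and then those of $w$, $Du$, and $D(u\circ u)$. For an independent path this gives $L(V)=L(u)$.

For a planar path, any conjugate of $u$ over $L(V)$ has the form $u+\rho\lambda$, with $\rho\lambda\circ(2u+\rho\lambda)$ proportional to $\lambda$. So either $\rho=0$ or $2u_1+\rho\lambda_1=2u_3+\rho\lambda_3$. Since $u_1\ne u_3$, we get $[L(u):L(V)]\le2$.

The field $L$ is purely transcendental over the field generated by $\varepsilon,X,Q$. It therefore suffices to study the Galois group of \eqref{eq:sys}.

(a) The $j$th equation involves $u_l$ whenever $g_{jl}\ne0$. By Lemma~\ref{lem:sym}, the group is the full symmetric group on the solutions, even for fixed $\varepsilon$. Suppose $\varepsilon\ne0$. The leading forms $u_j(G(u\circ u))_j$ have no common nonzero root, because all principal submatrices of $G$ are invertible. B\'ezout's theorem gives $3^k$ solutions, and they are simple for generic $X$. For $\varepsilon=0$, the values of $r$ follow from Lemma~\ref{lem:count}(a) and B\'ezout's theorem.

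(b) By connectedness, we may reverse the path if necessary and assume $g_{23}\ne0$. In the independent case $r\ge5$ by Lemma~\ref{lem:count}(b), so $S_r$ is not solvable. In the planar case the group of \eqref{eq:sys} is not solvable by Lemma~\ref{lem:planar}. Since $[L(u):L(V)]\le2$, neither is the group of $V$.
\end{proof}

\subsection{Two-dimensional case}

We now give the solvable cases that are not covered by \eqref{eq:cdm}.

\begin{prop}\label{prop:2d}
Let $K\subset\R^2$ be a centered triangle or parallelogram with $0$ in its interior. Then $\Vl$ is a root of a finite product of nonzero polynomials in $\R[x,t,p][Y]$, each of degree at most four in $Y$. In particular, $\Vl$ is solvable by radicals.
\end{prop}

\begin{proof}
Let $y$ satisfy \eqref{eq:EL}. For any vector $e$, we have $\ip e{\ddot y}=0$ almost everywhere on $\{\ip ey=0\}$. So almost everywhere $\ddot y$ is the point of the face $\partial h(y)$ that is orthogonal to that face. This point is a vertex, a positive multiple of the outer normal of an edge, or $0$. Let $\mathcal C_v$ be the normal cone of a vertex $v$. Since $K$ is centered,
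\begin{equation}\label{eq:cone}
y(s)\in\mathcal C_v\quad\Longrightarrow\quad\ddot y(s)\in\mathcal C_v\qquad\text{for a.e. }s .
\end{equation}

\emph{Claim.} There are independent edge vectors $e_1,e_2$ and closed, possibly empty, intervals $I_1,I_2$ such that, for every $s$, the direction space of $\partial h(y(s))$ is spanned by $\{e_i:s\in I_i\}$.

For a parallelogram, let $e_1,e_2$ be its edge vectors. By \eqref{eq:cone}, $\ip{e_i}y$ is convex where it is positive and concave where it is negative. Its zero set $I_i$ is therefore an interval, which proves the claim.

Now let $K$ be a triangle $ABC$, and let $R_{AB},R_{BC},R_{CA}$ be the closed normal rays of its edges. Let $S$ be the set of times at which $y$ lies on one of these rays. Call a gap between two points of $S$ an \emph{excursion}. During an excursion in $\mathcal C_B$, both $\ip{B-A}y$ and $\ip{B-C}y$ are positive and convex, so neither vanishes at both ends. Hence every excursion joins nonzero points on two different rays.

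Suppose an excursion leads from $R_{AB}$ at time $s_1$ to $R_{BC}$ at time $s_2$. As long as $y$ remains in $\mathcal C_B$, the convex function $\ip{B-A}y$ keeps increasing, so $y$ cannot reach $R_{AB}$. Let $[s_2,s_2']$ be the maximal interval on which $y\in R_{BC}$, and suppose that $S$ contains a later time. We have $y(s_2')\neq0$, and no excursion returns to its own ray, so a second excursion starts at $s_2'$. It must lie in $\mathcal C_C$ and end on $R_{CA}$, say at time $s_3$.

On $(s_1,s_3)$ we have $\ddot y\in[B,C]$. Twice the second divided difference of $y$ at $s_1,s_2,s_3$ is therefore a point of $[B,C]$. It is also a positive combination of $y(s_1)$, $-y(s_2)$, and $y(s_3)$, so it lies in the interior of $\mathcal C_A$. However, $B\in\mathcal C_B$ and $C\in\mathcal C_C$. Thus $[B,C]$ contains a point orthogonal to $B-C$, this point lies on $R_{BC}$, and $[B,C]\subset\mathcal C_B\cup\mathcal C_C$. This is a contradiction.

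The same argument applies backward in time. So if there is an excursion, then $S$ consists of two intervals spent on two different open rays, and the claim holds.

If there is no excursion, then $S$ is an interval or is empty. The same is true of $I_0=\{y=0\}$, because $\|y\|^2$ is convex. On each component of $S\setminus I_0$ the curve stays on one ray. If two different rays occur, let $I_i$ be the set of times spent on the $i$th closed ray. Otherwise take $I_1=S$ and $I_2=I_0$. This proves the claim.

By the claim, $y$ has the form \eqref{eq:curve} with $k\le4$ and with accelerations $v_j$ from a fixed finite set. Both $v_{j-1}$ and $v_j$ belong to $\partial h(y(u_j))$. Hence $d_j\in\operatorname{span}\{e_i:u_j\in I_i\}$, and $u$ solves \eqref{eq:sys}. We have $\omega_j\ge0$, since $\ip{d_j}y\ge0$ just after $u_j$. By \eqref{eq:jac}, $u$ is a simple solution.

If $u_j,u_{j+1}\in I_i$, then $\ip{e_i}{v_j}=0$ and $\ip{e_i}{\dot y(u_j)}=0$. The latter equation is affine in $u$. On the affine subspace defined by all these equations, the polynomials $\ip{e_i}{y(u_j)}$ with $u_j\in I_i$ coincide for each fixed $i$. Each equation of \eqref{eq:sys} is a linear combination of these at most two polynomials, which have degree at most two and vanish at $u$. So $u$ is an isolated complex solution of some affine equations and at most two quadratic ones. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the coordinates of the vertices, and let $\xi=(x,t,p)$. By B\'ezout's theorem, $u$ has at most four conjugates over $\mathbb F(\xi)$, and so does $\Vl(\xi)$.

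Apply this at the points $\xi$ whose coordinates are algebraically independent over $\mathbb F$. These points are dense, and at each of them $\mathbb F(\xi)$ is a rational function field. There are finitely many sequences $(v_j)$, and each system \eqref{eq:sys} has finitely many simple solutions over the algebraic closure of that function field. Hence only finitely many minimal polynomials occur. After clearing denominators, their product annihilates $\Vl$ on a dense set, and therefore everywhere by continuity.
\end{proof}

\subsection{The general high-dimensional case}

The following proposition is our main result.

\begin{prop}\label{prop:main}
Let $M$ be symmetric positive definite and let $K\subset\R^n$ be a polytope with $0$ in its interior.
\begin{itemize}
\item[(a)] $\Vl$ is solvable by square roots if and only if $K$ is a box, that is, if and only if \eqref{eq:cdm} holds.
\item[(b)] $\Vl$ is solvable by radicals if and only if $K$ is a centered orthogonal product of segments, triangles, and parallelograms.
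\end{itemize}
\end{prop}

\begin{proof}
The kernel of an orthogonal product is the sum of the kernels of its factors. Sufficiency therefore follows from the one-dimensional formulas of \cite[Section 2.1]{CDM} and from Proposition~\ref{prop:2d}. We prove necessity.

(a) If $K$ is not a box, Lemma~\ref{lem:prod}(a) gives a $2$-face with two consecutive edges that are not orthogonal. They form a connected independent path, which is realizable by Lemma~\ref{lem:real}(c). By Proposition~\ref{prop:obs}(a), $\Vl$ has group $S_3$ or $S_4$ on an open set. Neither is a $2$-group.

(b) Suppose that $\Vl$ is solvable by radicals. By Proposition~\ref{prop:obs}(b), no realizable connected path with $k=3$ is independent or planar.

The exterior angles of a polygon sum to $2\pi$. So a polygon other than a triangle or parallelogram has two consecutive exterior angles with sum less than $\pi$. The three edges at these two angles form a path in which $d_2$ is a positive combination of $d_1$ and $d_3$. This path is planar. It is connected, because among three pairwise nonparallel vectors in a plane at most one pair is orthogonal. If the polygon is a face of $K$, the path is realizable by Lemma~\ref{lem:real}(c). Hence every $2$-face of $K$ is a triangle or a parallelogram.

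Call a path with $k=3$ \emph{skew} if its first two edges are distinct edges of one $2$-face and its last two are distinct edges of a different $2$-face. Skew paths are independent, and they are realizable by Lemma~\ref{lem:real}(d). So no skew path is connected. By Lemma~\ref{lem:prod}(b), $K$ is an orthogonal product of segments, triangles, and parallelograms.

Suppose a factor is not centered. It contains $0$ in its relative interior, so it is a triangle or a nonrectangular parallelogram. By Lemma~\ref{lem:real}(b) and (e), three consecutive edges of a face parallel to this factor form a realizable path. This path is connected. It is planar, with $\lambda=(1,0,1)$ for a parallelogram and $\lambda=\one$ for a triangle. In the latter case $D^Tv_3\ne0$, because $0$ is not a vertex of the factor. This contradiction shows that $K$ is centered.
\end{proof}

\begin{rem}
Let $h(x)=\|x\|_1$. Then square roots suffice for $\Vl$ exactly when $M$ is diagonal. Radicals suffice exactly when each row of $M$ has at most one nonzero off-diagonal entry and $|M_{ij}|\le M_{ii}$ for all $i,j$. For $M=I$, the kernel is not solvable by radicals when $h(x)=\|x\|_\infty$ and $n\ge3$. Among regular polygons with center $0$, only the triangle and the square have solvable kernels.
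\end{rem}

\section{Quadratic initial costs}\label{sec:quad}

For the building block $\Vq$, even arbitrary radicals add no new cases.

\begin{prop}\label{prop:quad}
Let $M$ be symmetric positive definite, let $K$ be a polytope with $0$ in its interior, and let $\nu>0$. Then $\Vq$ is solvable by radicals if and only if \eqref{eq:cdm} holds.
\end{prop}

\begin{proof}
If $K$ is not a box, use the path from the proof of Proposition~\ref{prop:main}(a). By Proposition~\ref{prop:obs}(a), $\Vq$ has group $S_9$ on an open set.

If $K$ is a box, the problem separates, so let $K=[-b,a]$. The equations for the maximizer $p$ in \eqref{eq:hopf} are listed in \cite[Appendix B.1]{CDM}. They are linear or quadratic, except for one equation and its mirror image. With $r=p-bt$, that equation has the form
\[
r\sqrt{r^2+2x(a+2b)}=r^2+\alpha r+\alpha',\qquad \alpha=\frac{(a+2b)^2}{a+b}(t+\nu)\ne0,
\]
where $\alpha'$ is a polynomial in $(x,t,z)$. On squaring, the terms $r^4$ cancel and a cubic equation remains.
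\end{proof}

The next proposition measures what happens when the state cost of \cite{CDM} is kept and only the kinetic matrix is changed.

\begin{prop}\label{prop:deg}
Let $K=\prod_i[-b_i,a_i]$ with $a_i,b_i>0$. Let $M$ be symmetric positive definite, and suppose that the graph of its nonzero off-diagonal entries has a component with $m\ge2$ vertices.
\begin{itemize}
\item[(a)] On a nonempty open set, $\Vq$ has degree $3^m$ and Galois group $S_{3^m}$.
\item[(b)] If in addition $M$ lies in a sufficiently small neighborhood of $I$, depending on $K$, then on a nonempty open set $\Vl$ has degree $2^m$ and Galois group $S_{2^m}$.
\end{itemize}
\end{prop}

\begin{proof}
Take a segment that crosses the $m$ corresponding coordinate hyperplanes one at a time and meets no other. By Lemma~\ref{lem:real}(a), it defines a realizable independent path with $k=m$. Its Gram matrix is a principal submatrix of $M$ with rescaled rows and columns, so the path is connected. Proposition~\ref{prop:obs}(a) gives (a).

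At $M=I$ we have $N_j=\frac12c_ju_j^2$ with $c_j>0$, so $N$ has no nonzero root. This persists for nearby $M$, which gives (b).
\end{proof}

\begin{rem}
The alternating group $A_{3^m}$ is simple and is not a quotient of a subgroup of any smaller symmetric group. In the setting of (a), therefore, no formula for $\Vq$ exists even if one allows, in addition to radicals, the roots of all polynomials of degree less than $3^m$.
\end{rem}

\section{Summary}\label{sec:sum}

For polyhedral gauge state costs, the hypothesis of \cite{CDM} describes exactly the problems whose kernel is solvable by square roots. It also describes exactly those whose building block $\Vq$ is solvable by radicals. If arbitrary radicals are allowed in the kernel, the Hopf-type formula remains explicit for centered orthogonal products of segments, triangles, and parallelograms, and for no other polytopes. We have not classified piecewise affine costs that are not homogeneous, or polytopes that do not contain the origin in their interior.

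\appendix

\section{Some technical lemmas on polytopes}

Throughout the appendices $M=I$. The definitions concerning paths make sense for any polytope.

\begin{lem}\label{lem:real}
\begin{itemize}
\item[(a)] A path is realizable if a linearly parametrized segment satisfies the conditions in the definition, with $\partial h(y)=\{v_j\}$ on the $j$th piece in place of $\partial h(y)=\{\ddot y\}$.
\item[(b)] A path in a $2$-face $F$ is realizable if it is realizable for the orthogonal projection of $F$ onto its direction plane.
\item[(c)] Two consecutive edges of a $2$-face form a realizable path. So do three consecutive edges, if $d_2$ is a positive combination of $d_1$ and $d_3$.
\item[(d)] Every skew path is realizable.
\item[(e)] Let a triangle or parallelogram in $\R^2$ contain $0$ in its interior. If it is not centered, then some three consecutive edges form a realizable path.
\end{itemize}
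\end{lem}

\begin{proof}
(a) Add $\frac\sigma2\big(s^2v_0+\sum_j(s-u_j)_+^2d_j\big)$ to the segment. For small $\sigma>0$, the implicit function theorem lets us adjust $u$ so that the switching conditions hold. Dividing the curve by $\sigma$ gives a realization.

(b) Let $y$ be a realization in the plane. Let $z$ be the common component of the points of $F$ normal to that plane, and choose $a$ with $\partial h(a)=F$. For large $\rho$, the curve $y(s)+\frac12s^2z+\rho a$ is a realization for $K$.

(c) The normal rays of these edges lie in an open half-plane, so a segment crosses them in order. Apply (a) and (b).

(d) Let $F\ni v_0$ and $F'\ni v_3$ be the two faces, so that $F\cap F'=[v_1,v_2]$. Choose $a$ with $\partial h(a)=[v_0,v_1]$ close to a vector exposing $F$. Choose $a'$ with $\partial h(a')=[v_2,v_3]$ close to a vector exposing $F'$.

For a vertex $w\notin F'$, we have $\ip{v_1-w}a\ge0$ and $\ip{v_1-w}{a'}>0$. So $w$ is not a maximizer anywhere on the open segment $(a,a')$. The same holds for $w\notin F$, by comparison with $v_2$. Thus only $v_1$ and $v_2$ are maximizers there. We also have
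\[
\ip{d_1}a=0<\ip{d_1}{a'},\qquad \ip{d_2}a<0<\ip{d_2}{a'},\qquad \ip{d_3}a<0=\ip{d_3}{a'} .
\]
Extend the segment slightly and apply (a).

(e) There are adjacent vertices $v_0,v_1$ with $\ip{d_1}{v_1}<0$. Continue around the polygon to $v_2$ and $v_3$, and let $n_j$ be the outer normal of the $j$th edge. We first find $\rho>0$ such that $\eta:=\frac12v_1-\rho n_1$ satisfies
\[
\ip{d_2}\eta>0,\qquad\ip{d_3}\eta>0 .
\]
For a parallelogram, $d_3=-d_1$ and any large $\rho$ works. For a triangle, $\ip{v_0}{v_1}>\|v_1\|^2>0$. Since $0$ is interior, this forces $\ip{v_2}{v_1}<0$. Hence $v_1$ is interior to the normal cone of $v_0$, that is, $v_1=\alpha n_1+\alpha'n_3$ with $\alpha,\alpha'>0$. Then any $\rho$ slightly less than $\alpha/2$ works.

For small $\sigma>0$, let $y(0)=\sigma n_2$ and $\dot y(0)=\eta$, with acceleration $v_1$ for $s<0$ and $v_2$ for $s>0$. For $s\le0$,
\[
\ip{d_1}y=\sigma\ip{d_1}{n_2}+\tfrac12s(1+s)\ip{d_1}{v_1},
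\qquad
\ip{d_2}y=s\ip{d_2}{\eta+\tfrac12sv_1}.
\]
The first function has a simple zero $s_1$ near $-1$ and is positive on $(s_1,0]$. The affine function $\ip{d_2}{\eta+\frac12sv_1}$ is positive at $0$ and at $-1$, so $\ip{d_2}y<0$ on $[s_1,0)$. For small $s>0$ we have $\ip{d_2}y>0$, while $\ip{d_3}y$ increases from $\sigma\ip{d_3}{n_2}<0$ through zero at a time $s_3=O(\sigma)$. Continue briefly with acceleration $v_0$ before $s_1$ and $v_3$ after $s_3$, and translate time.
\end{proof}

\begin{lem}\label{lem:prod}
Let $K$ be a polytope.
\begin{itemize}
\item[(a)] If all its $2$-faces are rectangles, then $K$ is a box, up to translation.
\item[(b)] Suppose that all its $2$-faces are triangles or parallelograms and that no skew path is connected. Then, up to translation, $K$ is an orthogonal product of segments, triangles, and parallelograms.
\end{itemize}
No translation is needed if $K$ is full-dimensional.
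\end{lem}

\begin{proof}
(a) A polytope whose $2$-faces are all centrally symmetric is a sum of segments \cite[Section 3.5]{Sch}. Any two nonparallel summands are parallel to edges of a common $2$-face, so they are orthogonal.

(b) We use induction on the dimension. By (a), we may assume that some $2$-face $F$ is not a rectangle. Let $E$ be its direction plane, and let $\Pi$ and $\Pi'$ be the orthogonal projections onto $E$ and $E^\perp$.

Let $v$ be a vertex of $F$, and let $e,e'$ be the edge vectors of $F$ at $v$. Suppose that the angle of $F$ at the \emph{other} end of $e$ is not a right angle. Each further $2$-face containing $e$ has a second edge at $v$. That edge completes a skew path whose first two edges are not orthogonal, so it is orthogonal to $E$. Let $T$ be the tangent cone of $K$ at $v$. Modulo $\R e$, the extreme rays of $T+\R e$ correspond to the $2$-faces containing $e$. Hence
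\begin{equation}\label{eq:T}
T+\R e=\R e+\R_+e'+T'\qquad\text{for a cone }T'\subset T\cap E^\perp .
\end{equation}

Since $F$ has at most one right angle, \eqref{eq:T} holds for each edge of $F$ at one of its ends, and at each vertex of $F$ for one of its edges. The first fact gives $\Pi K=\Pi F$. The second then gives
\begin{equation}\label{eq:split}
T=\R_+e+\R_+e'+T'\qquad\text{at every vertex of }F .
\end{equation}
Here $T'=\Pi'T$ is the tangent cone of $K':=\Pi'K$ at the point $z:=\Pi'F$. This cone is pointed, so $z$ is a vertex of $K'$.

Let $[z,z+w]$ be an edge of $K'$, and let $K_1$ be the face of $K$ above it. By \eqref{eq:split}, $K_1$ is three-dimensional and has an edge in direction $w$ at each vertex of $F$. Its lateral face over an edge of $F$ has two parallel sides perpendicular to that edge, so it is a rectangle. Hence all lateral edges equal $\theta w$ for a single $\theta\in(0,1]$.

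Choose a vertex $v$ at which $F$ has an acute angle, and an edge of $F$ at $v$. The translate of this edge by $\theta w$ lies in a lateral face and in a second $2$-face $F_1$ of $K_1$, which is not parallel to $w$. If $F_1$ were a rectangle, its other edge at $v+\theta w$ would project to a nonzero vector of $E$ perpendicular to the chosen edge. This contradicts $\Pi K=\Pi F$, because the angle at $v$ is acute.

So $F_1$ is not a rectangle, and \eqref{eq:split} applies to $F_1$. It shows that $w\perp F_1$. Therefore $F_1=F+\theta w$ is the top face of $K_1$, and $\theta=1$. The graph of $K'$ is connected, so repeating this argument gives $K=\Pi F+K'$. Finally, $K'$ is a translate of a face of $K$, and the induction hypothesis applies to it.
\end{proof}

\section{Some computations of Galois groups}

We use the following facts from \cite{Har}. The Galois group of a generically finite system over the field of its parameters equals its monodromy group. Its orbits on solutions correspond to the irreducible components of the solution variety that dominate the parameter space. The same holds for ordered pairs of distinct solutions. We also use the uniform position theorem: the points where a generic line meets an irreducible complex plane curve have full symmetric monodromy group \cite[Chapter III, \S1]{ACGH}.

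\begin{lem}\label{lem:sym}
Let $k\ge2$ and let $R\colon\C^k\to\C^k$ be a polynomial map. Suppose that for every nonempty proper subset $S\subset\{1,\dots,k\}$, some $R_j$ with $j\notin S$ depends on a variable $u_l$ with $l\in S$. Then the system $X+Q\circ u+R(u)=0$, with parameters $(X,Q)\in\C^{2k}$, has full symmetric Galois group.
\end{lem}

\begin{proof}
Let $\Xi_S$ be the set of pairs $(u,u')$ with $u_j=u_j'$ and $R_j(u)=R_j(u')$ for all $j\notin S$. By hypothesis, $\dim\Xi_S\le k+|S|-1$ for nonempty proper $S$.

For generic $\theta=(X_j,Q_j)_{j<k}$, the first $k-1$ equations define a nonempty smooth curve $C_\theta$. This follows from Sard's theorem and $\det(\operatorname{diag}Q+R'(u))\not\equiv0$. Stratify
\[
\mathcal Y=\{(u,u',\theta):u,u'\in C_\theta\}
\]
by $T=\{j<k:u_j\ne u_j'\}$. Given $(u,u')$, the pair $(X_j,Q_j)$ is determined for $j\in T$, and it has one free parameter for the other $j<k$. The stratum $T=\{1,\dots,k-1\}$ is irreducible of dimension $2k$. Every other stratum lies over $\Xi_{T\cup\{k\}}$ and has dimension at most $2k-1$.

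If the generic $C_\theta$ were reducible, then pairs on the same component and pairs on different components would give two components of $\mathcal Y$ of dimension $2k$. So $C_\theta$ is irreducible.

Now impose in addition $u\ne u'$, $u_k=u_k'$, and $R_k(u)=R_k(u')$. The strata then lie over $\Xi_T$ with $T\neq\emptyset$, and they have dimension at most $2k-2$. For generic $\theta$, only finitely many such pairs remain. Hence $(u_k,R_k)$ maps $C_\theta$ birationally onto an irreducible plane curve. The last equation cuts this curve with a generic line, and uniform position applies.
\end{proof}

\begin{lem}\label{lem:count}
Consider \eqref{eq:sys} with $\varepsilon=0$ for a connected path, and count complex solutions with multiplicity.
\begin{itemize}
\item[(a)] Let $k=2$, let $X_1\ne0$, and let $Q$ be generic. There are three or four solutions. There are four only if $c_2\ne0$ and $c_1^2c_2+4g_{12}^3\ne0$.
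\item[(b)] Let $k=3$ and $g_{23}\ne0$. Then $N_1,N_2,N_3$ are linearly independent and have finitely many common zeros $[\pi]\in\PP^2$. If $\ip Q{\pi\circ\pi}\ne0$ for each of them, there are at least five and at most eight solutions.
\end{itemize}
\end{lem}

\begin{proof}
(a) The first equation gives $u_1\ne0$ and $u_2=-(X_1/u_1+Q_1+\frac12c_1u_1)/g_{12}$. The second becomes a Laurent polynomial in $u_1$. Its lowest exponent is $-2$ if $c_2\ne0$, and $-1$ otherwise. Its highest exponent is $2$ if $c_1^2c_2+4g_{12}^3\ne0$. If this quantity vanishes, then $c_1c_2\neq0$ and the highest exponent is $1$.

(b) Only $N_1$ contains $u_1u_2$ or $u_1u_3$, and it contains at least one of them by connectedness. Only $N_2$ contains $u_2u_3$, and $N_3\ne0$. So the partial derivatives of $f$ are independent, and the cubic $f=0$ is not a union of concurrent lines, repeated or not. By the classification of plane cubics, it is smooth, has at most three nodes, has one cusp, or has one tacnode. The Milnor numbers sum to at most $3$. These singularities are quasihomogeneous, so a local equation lies in $\mathfrak mJ$, where $\mathfrak m$ is the maximal ideal and $J$ is the Jacobian ideal.

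Homogenize the equations as $N_j+u_0Q_ju_j+u_0^2X_j=0$. The solutions at infinity are the singular points $\pi$ of the cubic. Near such a point, work in a chart $u_i=1$. Replace the $i$th equation by the combination of the three equations with coefficients $u_j$, which is
\[
3f+u_0\big(\ip Q{u\circ u}+u_0\ip Xu\big)=0 .
\]
This expresses $u_0$ as $f$ times a unit. The other two equations then agree modulo $f$ with the two generators of $J$. By Nakayama's lemma, they generate $J$. So each solution at infinity is isolated, and its multiplicity is its Milnor number. The projective intersection is therefore finite, and B\'ezout's theorem leaves between $5$ and $8$ affine solutions.
\end{proof}

For planar paths only four parameters vary, and Lemma~\ref{lem:sym} does not apply.

\begin{lem}\label{lem:planar}
Consider a connected planar path with $g_{23}\ne0$, and let $\Lambda=\lambda^\perp\subset\C^3$. The system \eqref{eq:sys} with $\varepsilon=0$ and parameters $(X,Q)\in\Lambda\times\Lambda$ has a transitive Galois group $\mathcal G$ that is not solvable.
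\end{lem}

\begin{proof}
Put $g=g_{23}$, $\ell(u)=g_{12}u_2+g_{13}u_3$, and $\beta=D^Tv_3\in\Lambda$. By connectedness, $\ell\neq0$. Since $\lambda_1\lambda_3\ne0$, both $(Q_1,Q_2)$ and $(Q_2,Q_3)$ are coordinate systems on $\Lambda$. The Hessian of $f$ is
\[
H(u)=\begin{pmatrix}
c_1u_1+\ell(u)&g_{12}u_1&g_{13}u_1\\
g_{12}u_1&c_2u_2+gu_3&gu_2\\
g_{13}u_1&gu_2&c_3u_3
\end{pmatrix}.
\]
It satisfies
\begin{equation}\label{eq:H}
H(a)b=H(b)a,\qquad H(a)a=2N(a),\qquad H(\one)=G+\operatorname{diag}\beta .
\end{equation}
In particular,
\begin{equation}\label{eq:energy}
H(a)b=0\ \text{ and }\ a\circ b\in\C\lambda\quad\Longrightarrow\quad\ip{Da}{Db}=0 .
\end{equation}

\emph{Step 1: $\mathcal G$ is transitive, of degree between $5$ and $8$.}
Eliminating $X$ identifies the solution variety with $Z=\{\psi=0\}\subset\C^3\times\Lambda$, where $\psi$ is the quadratic form
\[
\psi(u,Q)=\ip\lambda{Q\circ u+N(u)} .
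\]
By Lemma~\ref{lem:count}(b), $\psi(\cdot,0)\ne0$. For generic $Q$, the nonzero linear form $\ip{\lambda\circ Q}u$ does not divide $\psi(u,0)$. Indeed, if $\lambda_2\ne0$, this linear form takes infinitely many directions as $Q$ varies. If $\lambda_2=0$, it vanishes at $\be_2$, whereas $\psi(\be_2,0)=\lambda_3g/2$. Thus
\begin{equation}\label{eq:ZQ}
Z_Q:=\{u:\psi(u,Q)=0\}\ \text{ is an irreducible quadric surface for generic }Q .
\end{equation}
So $\psi$ is irreducible, generic solutions are simple, and $\mathcal G$ is transitive.

To apply the count in Lemma~\ref{lem:count}(b) for generic $Q\in\Lambda$, we must exclude $N(\pi)=0$ with $\pi\circ\pi=\lambda$. Here $\pi_1$ and $\pi_3$ are real and nonzero.
\begin{itemize}
\item If $\lambda_2<0$, then $\operatorname{Im}N_2(\pi)=g\pi_3\operatorname{Im}\pi_2\ne0$.
\item If $\lambda_2=0$, then $2N_2(\pi)=\lambda_1g_{12}=-\lambda_3g\ne0$.
\item If $\lambda_2>0$, then $\pi$ is real, and \eqref{eq:energy} gives $\pi\in\R\lambda$. So $\pi$ and $\lambda$ are multiples of $\one$, and $v_3=v_0$. But then $2N(\one)=\beta\ne0$.
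\end{itemize}

\emph{Step 2: equations for pairs.}
Write two distinct solutions as $m\pm r\delta$ with $r\ne0$ and $[\delta]\in\PP^2$. The variety of such pairs is given by
\begin{equation}\label{eq:pairs}
A_\delta(m,Q):=H(\delta)m+\delta\circ Q=0,\qquad \psi(m,Q)+r^2\psi(\delta,0)=0 .
\end{equation}
We claim that $A_\delta\colon\C^3\times\Lambda\to\C^3$ is onto for all but finitely many $[\delta]$.

If it is not onto, there is $\mu\ne0$ with $H(\delta)\mu=0$ and $\mu\circ\delta=b\lambda$, where we may take $b\in\{0,1\}$. The first two rows of $H(\delta)\mu=0$ are
\[
bc_1\lambda_1+\delta_1\ell(\mu)+\mu_1\ell(\delta)=0,
\qquad
b(c_2\lambda_2+g_{12}\lambda_1)+g(\delta_2\mu_3+\delta_3\mu_2)=0 .
\]
So the product of the two binary linear forms with coefficients $(\delta_2,\delta_3)$ and $(\mu_2,\mu_3)$ is $b$ times a fixed nonzero form.

If $b=0$, then either $[\delta]=[\be_1]$, or $[\mu]=[\be_1]$ and $\delta_1=\ell(\delta)=0$.

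If $b=1$, then $(\delta_2:\delta_3)$ takes at most two values. A choice of $(\delta_2,\delta_3)$ determines $(\mu_2,\mu_3)$, and $\mu_1=\lambda_1/\delta_1$. The first row then leaves finitely many $\delta_1$, unless $\ell(\mu)=\ell(\delta)=0$. In that case we can take $(\delta_2,\delta_3)$ real, and $(\mu_2,\mu_3)=\kappa(\delta_2,\delta_3)$ with $\kappa=\lambda_3/\delta_3^2>0$. Then
\[
\ip{D\delta}{D\mu}=\lambda_1g_{11}+\kappa\|\delta_2d_2+\delta_3d_3\|^2>0,
\]
which contradicts \eqref{eq:energy}. This proves the claim.

\emph{Step 3: $\mathcal G$ is doubly transitive.}
Let $W$ be a component of the variety of pairs that dominates $\Lambda\times\Lambda$. It has dimension $4$ and dominates $Z$. We show that $[\delta]\colon W\to\PP^2$ is dominant.

Suppose first that $[\delta]$ is constant on $W$. Then the image of $H(\delta)$ contains $\delta\circ\Lambda$. For generic $Q$, the surface $Z_Q$ lies in a translate of $\ker H(\delta)+\C\delta$. By \eqref{eq:ZQ}, $H(\delta)$ has rank at most one, so its image is $\delta\circ\Lambda$ and this is a line. This forces $[\delta]=[\be_2]$ or $\delta_2=0$, and the $j$th row of $H(\delta)$ must vanish whenever $\delta_j=0$. For $[\delta]=[\be_2]$, the third row is nonzero. For $\delta_2=0$, the second row gives $\delta_3=0$, and then $g_{12}=g_{13}=0$. Both cases are impossible.

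Suppose next that $[\delta]$ sweeps out a curve. For generic $\delta$ on this curve, the fiber of $W$ has dimension $3$, and $\ker A_\delta$ has dimension $2$. By \eqref{eq:pairs}, $\psi$ vanishes on $\ker A_\delta$ and at $(\delta,0)$. The polar form of $\psi$ is
\[
\big((u,Q),(u',Q')\big)\mapsto\ip\lambda{H(u)u'+Q\circ u'+Q'\circ u} .
\]
So $(\delta,0)$ is $\psi$-orthogonal to $\ker A_\delta$. It does not belong to this kernel, since $A_\delta(\delta,0)=2N(\delta)\ne0$ generically. Thus $\psi$ vanishes on the three-dimensional space
\[
\mathcal I_\delta=\ker A_\delta\oplus\C(\delta,0).
\]
By \eqref{eq:H}, the vector $(\one,-\beta)$ lies in the radical of $\psi$. The irreducible form $\psi$ does not vanish on a hyperplane, so this vector belongs to $\mathcal I_\delta$. Since $A_\delta(\one,-\beta)=G\delta$, the generically nonzero vectors $G\delta$ and $N(\delta)$ are proportional.

After rescaling $\delta$, we obtain an irreducible affine curve $\Gamma$, not contained in a line through $0$, on which $N(\delta)=G\delta$. Let $B(\delta)=\frac12\ip\delta{G\delta}$. The points of $\Gamma$ are critical for $f-B$, so $f-B$ is constant on $\Gamma$. Euler's identity gives $3f=2B$ there, so $B$ is constant too. Hence every point $\pi$ of $\Gamma$ at infinity satisfies $N(\pi)=0$ and $B(\pi)=0$.

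Such a point has $\pi_1\ne0$. Otherwise it would be a multiple root of the nonzero real binary cubic $f(0,\cdot,\cdot)$, and hence real. Then $B(\pi)=0$ would give $[\pi]=[\lambda]$, although $\lambda_1\ne0$. It follows that $\delta_1$ is nonconstant on $\Gamma$ and takes the value $1$. The first row of $N(\delta)=G\delta$ is
\[
\tfrac12\ip{d_1}{v_0}\,\delta_1^2+(\delta_1-1)\ip{d_1}{D\delta}=0 .
\]
Therefore $\ip{d_1}{v_0}=0$, and $\ip{d_1}{D\delta}=0$ on $\Gamma$. So $D\delta$ is a multiple of a fixed real vector, and it is constant because $B$ is. Thus $\Gamma$ is a line parallel to $\lambda$ on which $N$ is constant, which gives $H(\delta)\lambda=0$. Now $\mathcal I_\delta$ contains $(\lambda,0)$, $(\delta,0)$, and $(m,Q)$. At a generic point of $W$, the surface $Z_Q$ therefore contains the plane $m+\operatorname{span}(\lambda,\delta)$. This contradicts \eqref{eq:ZQ}.

So every such $W$ dominates $\PP^2$. There is only one such $W$ if the generic fiber \eqref{eq:pairs} is irreducible. This holds if $\psi(\delta,0)\ne0$ and $\psi$ is nondegenerate on $\ker A_\delta$. Outside the finite set from Step 2, these are open conditions. We check them at $\delta=(0,\rho,1)$ for generic $\rho$.

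The value $\psi(\delta,0)$ is nonzero, since it contains the term $\lambda_2g\rho$ or, if $\lambda_2=0$, the term $\frac12\lambda_3g\rho^2$. The kernel of $A_\delta$ is given by $m_1=0$ and
\begin{equation}\label{eq:ker}
Q_2=-(c_2+g/\rho)m_2-gm_3,\qquad Q_3=-g\rho m_2-c_3m_3 .
\end{equation}
On this kernel,
\begin{equation}\label{eq:form}
-2\psi=\big(\lambda_2c_2+2\lambda_2g/\rho-\lambda_3g\big)m_2^2+2\lambda_3g\rho\,m_2m_3+\lambda_3c_3m_3^2 .
\end{equation}
This form is nondegenerate for large $\rho$, which completes Step 3.

\emph{Step 4: $S_3$ is a quotient of a subgroup of $\mathcal G$.}
Restrict the parameters to the hyperplane $X_1=0$, with coordinates $(X_2,Q_2,Q_3)$. The solutions with $u_1=0$ satisfy the two-variable system for the path $v_1,v_2,v_3$. They form the variety $Z\cap\{u_1=0\}$. This variety is irreducible and reduced, because its equation is $\lambda_3u_3Q_3$ plus terms that are free of $Q_3$ and whose sum is not divisible by $u_3$. It contains the points with $u=0$, where the Jacobian of the full system is $\operatorname{diag}Q$. So for generic parameters in the hyperplane, these are simple solutions of the full system. By Lemma~\ref{lem:count}(a), there are three or four of them.

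Let $\mathcal G_0$ be their monodromy group. Simple solutions persist when a loop in the hyperplane is pushed into the set of generic parameters. Hence $\mathcal G_0$ is a quotient of a subgroup of $\mathcal G$.

Pairs of these solutions satisfy \eqref{eq:pairs} with $m_1=\delta_1=0$, and a component that dominates the hyperplane has dimension $3$. Over $\delta=(0,\rho,1)$ with $\rho\ne0$, equations \eqref{eq:ker} and \eqref{eq:form} give a fiber of dimension at most $2$, which is irreducible for generic $\rho$. Over $\delta=\be_2$ we get $m_2=0$, $Q_2=-gm_3$, and an equation in $(m_3,Q_3,r)$ containing $\lambda_3Q_3m_3$. This fiber also has dimension at most $2$. Over $\delta=\be_3$ we get $u_2=0$ and hence $X_2=0$. So there is a single dominant component, and $\mathcal G_0$ is doubly transitive. It is therefore $S_3$, $A_4$, or $S_4$.

Suppose there are four solutions. Then $c_3\ne0$ and $\Delta:=c_2^2c_3+4g^3\ne0$. At $X=0$, two solutions are rational in $Q$, namely $(u_2,u_3)=(0,0)$ and $(0,-2Q_3/c_3)$. The other two have $u_3=-(Q_2+\frac12c_2u_2)/g$ and
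\[
\tfrac14\Delta u_2^2+c_2(c_3Q_2-gQ_3)u_2+c_3Q_2^2-2gQ_2Q_3=0 .
\]
The discriminant is $\frac{g^2}{c_3}\big(\Delta Q_3^2-4g(c_3Q_2-gQ_3)^2\big)$, which is not a square in $\C(Q_2,Q_3)$. So $\mathcal G_0$ contains a transposition. Hence $\mathcal G_0$ is $S_3$ or $S_4$, which proves Step 4.

\emph{Step 5: conclusion.}
Suppose that $\mathcal G$ is solvable. A solvable primitive group has prime power degree and consists of affine maps over a prime field, including all translations \cite[Chapter 4]{DM}. By Steps 1 and 3, the degree is $5$, $7$, or $8$.

In degree $5$, the order of $\mathcal G$ divides $20$. In degree $7$, $\mathcal G$ has a normal subgroup of order $7$ with cyclic quotient. In degree $8$, a point stabilizer is a solvable subgroup of $GL_3(\mathbb F_2)$ of order divisible by $7$. Its order is then $7$ or $21$, so $\mathcal G$ has a normal Sylow $2$-subgroup. In none of these cases is $S_3$ a quotient of a subgroup of $\mathcal G$. This contradicts Step 4.
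\end{proof}

\end{document}
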